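\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Maximal noise level of zeroth-order methods\\ for H\"older-gradient functions in $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much bounded error in the function values a zeroth-order method can tolerate when the objective on $\R^n$ has a $\nu$-H\"older gradient with respect to the $\ell_p$ norm. The task is either to approximate the gradient within $\eps$ in the dual norm $\ell_q$, or to find an $\eps$-stationary point that is no worse than the starting point. For methods with polynomially many oracle calls, the maximal noise level is $L_\nu^{-1/\nu}\eps^{1+1/\nu}n^{-\alpha}$ up to logarithmic factors, where $\alpha=(1+\nu)/(q\nu+\max\{p,1+\nu\})$ for $p\leqslant2$ and $\alpha=1/2$ for $p\geqslant2$. For $\nu<1$ this exponent is not monotone in $p$, and the most noise-sensitive norm is $p=1+\sqrt\nu$. For every $1<p<2$, both coordinate differences and Gaussian smoothing with any covariance fall short of this level by a power of $n$. We attain it by combining sparse Gaussian smoothings of several densities. The matching impossibility result holds for all adaptive randomized methods.

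\medskip\noindent\textbf{Keywords:} zeroth-order optimization $\cdot$ inexact oracle $\cdot$ H\"older gradient $\cdot$ non-Euclidean norms $\cdot$ lower bounds
\end{abstract}

\section{Introduction}

A zeroth-order method learns about the gradient by comparing function values at nearby points. When these values come from a simulator or an inner solver, they contain a systematic error that averaging does not remove. The points must then be far enough apart for the difference to exceed the error, and close enough for the gradient to stay nearly the same. Beyond some noise level the two requirements conflict, and this level tells the user how accurately the objective has to be computed.

For non-convex functions with H\"older-continuous gradient, Shibaev, Dvurechensky and Gasnikov \cite{SDG} gave sufficient conditions on the noise for the Gaussian smoothing method of Nesterov and Spokoiny \cite{NS}. In their setting one operator $B$ defines both the Euclidean norm in which smoothness is measured and the distribution of the random directions. However, H\"older continuity often comes with a non-Euclidean norm. For $1<p<2$, the gradient of $\sum_i|x_i|^p$ is $(p-1)$-H\"older in $\ell_p$ with an absolute constant, while its Euclidean constant is of order $n^{1-p/2}$. This leads to our question. \emph{If smoothness and stationarity are measured in $\ell_p$ and its dual, how much noise can be tolerated, and does Gaussian smoothing with a well-chosen $B$ tolerate that much?}

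\medskip\noindent\textbf{Related works.}
Let $\delta$ be the noise level and $\eps$ the target gradient norm. The condition obtained in \cite{SDG} is $\delta=O(\eps^{(3+\nu)/(2\nu)}n^{-(3+7\nu)/(4\nu)})$. Berahas, Cao, Choromanski and Scheinberg \cite{BCCS} analyze the standard gradient approximations under bounded noise. For an $L$-Lipschitz gradient, their error bounds for finite differences and for the exact Gaussian smoothing are both of order $\sqrt{nL\delta}$. These results are Euclidean and concern particular methods.

Limits on the noise that hold for all methods have mainly been studied for convex problems. Risteski and Li \cite{RL} treat Lipschitz functions. Pasechnyuk-Vilensky, Pavlov, Tak\'a\v{c} and Gasnikov \cite{PPTG} treat several classes on Euclidean balls, including convex functions with H\"older gradient, and obtain thresholds proportional to $n^{-1/2}$ in the main parameter range. See \cite{Log} for highly smooth functions. Non-Euclidean geometry has been used to improve the rates of convex zeroth-order methods \cite{ACPT,DJWW}, and lower bounds for H\"older-smooth convex minimization in $\ell_p$ with exact oracles are given in \cite{GN}. We know of no work that determines the admissible noise for gradient approximation or stationarity in $\ell_p$ with $1<p<2$.

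\medskip\noindent\textbf{Our contributions.}
Let $1/p+1/q=1$ and $r=\max\{p,1+\nu\}$. For fixed $\nu\in(0,1]$ we prove that, up to logarithmic factors, the maximal noise level for methods with polynomially many calls is
\begin{equation}\label{eq:main}
\delta=\frac{\eps^{1+1/\nu}}{L_\nu^{1/\nu}\,n^{\alpha}},\qquad
\alpha=\begin{cases}\dfrac{1+\nu}{q\nu+r},&1\leqslant p\leqslant2,\\[2mm] 1/2,&2\leqslant p\leqslant\infty,\end{cases}
\end{equation}
where $\alpha=0$ for $p=1$. This holds for approximating the gradient at a given point (Theorem~\ref{th:grad}) and for finding an $\eps$-stationary point whose value does not exceed the initial one (Theorem~\ref{th:stat}). For $p\geqslant1+\nu$ the condition on the value can be dropped.

The main case is $1<p<2$. The cases $p=1$ and $p\geqslant2$ are elementary and are included to complete the picture. For $1<p<2$, neither coordinate differences nor Gaussian smoothing with any $B$ attains \eqref{eq:main} as a gradient approximation (Proposition~\ref{prop}). For example, when $\nu=1$ and $p=4/3$, both need noise of order at most $n^{-1/2}$, while the true threshold is $n^{-1/3}$. For $1+\nu\leqslant p\leqslant2$ our approximation costs $\tilde O(n)$ calls, the same as finite differences up to logarithms.

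The exponent has a short explanation. Let $L_\nu=\delta=1$ and $p\leqslant 2$, and let the gradient have $k$ entries $\pm1$ in random positions, so that $\eps=k^{1/q}$. No single entry can be told apart from noise, so a useful query must move many of these coordinates at once. It must also stay in an $\ell_r$ ball of radius $R\approx\eps^{1/\nu}$, since the function can be flattened outside that ball. Such a query moves at most $R^r$ coordinates by a unit amount, and only about $kR^r/n$ of them belong to the support. The balance $kR^r=n$ gives \eqref{eq:main}.

Several of our tools are borrowed. Treating entries of different sizes by subsampling at different rates is an idea from data streams \cite{IW}, and intersecting confidence sets is standard in adaptive estimation \cite{GoN}. The appearance of $r$ in place of $p$ reflects the absence of very smooth bump functions on $\ell_p$ \cite{BF}. The lower bound follows the usual scheme of hiding a random direction under the noise \cite{PPTG,RL}, and it uses the extension of McShane \cite{McS} and the regularization of Lasry and Lions \cite{LL}.

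Section~\ref{sec:basic} introduces the sparse smoothing and states the technical lemmas. Section~\ref{sec:main} derives the noise bounds for the two tasks. The technical lemmas are proved in the Appendix.

\section{Sparse Gaussian smoothing, zeroth-order oracle}\label{sec:basic}

This section fixes the model and collects two lemmas for the method and two for the lower bound.

\subsection{Definitions}

Throughout, $n\geqslant2$, $p\in[1,\infty]$, $\nu\in(0,1]$, and $q,r,\alpha$ are as above. The letters $c,C$ denote positive absolute constants that may change from line to line. The objective $f:\R^n\to\R$ satisfies two assumptions with known $\delta,L_\nu>0$.

\begin{assumption}\label{as:noise}
The oracle returns the values of a Borel function $\tilde f$ with $|\tilde f(x)-f(x)|\leqslant\delta$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:holder}
The function $f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|_q\leqslant L_\nu\|x-y\|_p^\nu$ for all $x,y$.
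\end{assumption}

We then say that $f$ has \emph{H\"older constant} $L_\nu$. Integration along a segment gives
\begin{equation}\label{eq:taylor}
|f(y)-f(x)-\la\nabla f(x),y-x\ra|\leqslant\frac{L_\nu}{1+\nu}\|y-x\|_p^{1+\nu}.
\end{equation}
An \emph{instance} is a pair $(f,\tilde f)$ satisfying both assumptions. It is fixed before the run. A \emph{method} may choose its queries adaptively and at random. Put
\[
\eps_0=L_\nu^{\frac1{1+\nu}}\delta^{\frac\nu{1+\nu}},\qquad \Gamma=n^{\frac{\alpha\nu}{1+\nu}},\qquad R=\Gamma^{1/\nu},
\]
so that \eqref{eq:main} reads $\eps=\Gamma\eps_0$. For $1<p\leqslant2$ we also put $k_0=\Gamma^q$, and then
\begin{equation}\label{eq:balance}
k_0=R^{q\nu},\qquad k_0R^r=n.
\end{equation}
The substitution $f\mapsto\lambda f(\rho\,\cdot)$, $\tilde f\mapsto\lambda\tilde f(\rho\,\cdot)$ multiplies $\delta$ by $\lambda$ and $L_\nu$ by $\lambda\rho^{1+\nu}$. It multiplies both the gradients and $\eps_0$ by $\lambda\rho$. Hence a statement about $\eps/\eps_0$ can be proved for any convenient values of $L_\nu$ and $\delta$.

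For $y\in\R^n$, let $y_1^*\geqslant\dots\geqslant y_n^*$ be the numbers $|y_i|$ in decreasing order, and define the norm
\[
\|y\|_{[k]}=\frac1k\sum_{i\leqslant k}y_i^*=\frac1k\max_s\la s,y\ra.
\]
Here $s$ ranges over the vectors with $k$ entries $\pm1$ and all other entries zero. We write $y_I$ for $y$ with the entries outside $I$ set to zero, and $\circ$ for the entrywise product.

\begin{definition}
Let $\mu>0$ and $\theta\in(0,1]$. Let $u=b\circ z$, where $z\sim\mathcal N(0,I_n)$ and the $b_i$ are Bernoulli variables with mean $\theta$, all independent. For $a\in\R^n$, the \emph{sparse Gaussian estimate} of $\nabla f(0)$ is
\[
g_{\mu,\theta}(a)=a+\left(\frac{\tilde f(\mu u)-\tilde f(-\mu u)}{2\mu}-\la a,u\ra\right)\frac u\theta .
\]
\end{definition}

Since $\Exp uu^\top=\theta I_n$, the mean of this estimate is $\bar g_{\mu,\theta}=\Exp[\tilde f(\mu u)u]/(\mu\theta)$. The vector $a$ only affects the variance. For $\theta=1$ the mean is the gradient of the usual Gaussian smoothing of $\tilde f$.

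\subsection{Basic results}

For $\theta<1$ the bias can be large in $\ell_q$. We can nevertheless control its $k$ largest entries.

\begin{lemma}\label{lem:bias}
Let $1<p\leqslant2$ and $L_\nu=\delta=1$. For $k=1,\dots,n$,
\[
\|\bar g_{\mu,\theta}-\nabla f(0)\|_{[k]}\leqslant\mu^\nu(\theta k)^{\frac{1+\nu}r-1}+3k^{-1/q}(n\theta\mu^r)^{\nu/r}+\frac1{\mu\sqrt{\theta k}}.
\]
\end{lemma}
\noindent\emph{Proof.} See the Appendix.

\begin{lemma}\label{lem:var}
Let $L_\nu=\delta=1$, and let $V_i$ be the variance of the $i$th entry of $g_{\mu,\theta}(a)$. Then
\begin{equation}\label{eq:var1}
V_i\leqslant\frac C\theta\left(\mu^{-2}+\Exp\left[\|b\circ(\nabla f(\mu u)-a)\|_2^2\;\middle|\;b_i=1\right]\right).
\end{equation}
If $p\leqslant2$ and $n\theta\geqslant1$, then with $e=\nabla f(0)-a$,
\begin{equation}\label{eq:var2}
V_i\leqslant C\left(\frac{\mu^{-2}+\|e\|_\infty^2}\theta+\|e\|_2^2+n\mu^{2\nu}(n\theta)^{\frac{2(1+\nu)}p-2}\right).
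\end{equation}
\end{lemma}
\noindent\emph{Proof.} See the Appendix.

\medskip
For the lower bound we need to cut a function off outside an $\ell_r$ ball. Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=1$ on $(-\infty,10]$, $\zeta=0$ on $[20,\infty)$ and $|\zeta'|\leqslant1/2$. For $\rho>0$ and $w:\R^n\to\R$ define
\[
W(x)=10\|x\|_r^{1+\nu},\qquad T_\rho w(x)=A\sin\left(\frac{w(x)}A\right)\zeta\left(\frac{W(x)}A\right),\qquad A=\rho^{1+\nu}.
\]
Thus $|T_\rho w|\leqslant\min\{A,|w|\}$. Moreover, $T_\rho w=A\sin(w/A)$ for $\|x\|_r\leqslant\rho$, and $T_\rho w=0$ for $\|x\|_r\geqslant2\rho$.

\begin{lemma}\label{lem:cut}
Let $1\leqslant p\leqslant2$. Let $w$ have H\"older constant $H$ and satisfy $\|\nabla w\|_q\leqslant3\rho^\nu$ everywhere. Then $W$ has H\"older constant $C$, the function $T_\rho w$ has H\"older constant $C+H$, and $\|\nabla T_\rho w\|_q\leqslant C\rho^\nu$. For $f=W+T_\rho w$ and $\|x\|_r\geqslant\rho$ we have $f(x)>f(0)$ and, if $p\geqslant1+\nu$, also $\|\nabla f(x)\|_q\geqslant2\rho^\nu$.
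\end{lemma}
\noindent\emph{Proof.} See the Appendix.

\medskip
The last lemma shows that a small change of the gradient makes a sparse random linear function almost vanish at any given point of the ball of radius $2R$.

\begin{lemma}\label{lem:hide}
Let $1<p\leqslant2$ and let $\ell$ be a positive integer. Let $v$ have independent entries, equal to $1$ and to $-1$ with probability $k_0/(2n)$ each, and to $0$ otherwise. For each value of $v$ there is a function $w_v$ with H\"older constant $(8\ell)^{(1-\nu)/2}$ and with $\|\nabla w_v-v\|_q\leqslant\sqrt{2\ell}$ everywhere, such that
\[
\Prob\{|w_v(x)|>5\ell\}\leqslant \exp(8-\ell)\qquad\text{for every fixed $x$ with }\|x\|_r\leqslant2R.
\]
\end{lemma}
\noindent\emph{Proof.} See the Appendix.

\section{Noise level analysis}\label{sec:main}

Let $1<p\leqslant2$ and $L_\nu=\delta=1$. We approximate $\nabla f(0)$ by the following process. Let $a_0$ be the vector of central coordinate differences with step $1$, and let $K_0=\{g:\|g-a_0\|_\infty\leqslant2\}$. By \eqref{eq:taylor}, $\nabla f(0)\in K_0$. Put $k_1=\lceil k_0\rceil$ and $k_{j+1}=\min\{2k_j,n\}$, and let $J\geqslant1$ be the first index with $k_J=n$. At stage $j=1,\dots,J$ set $k=k_j$ and
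\begin{equation}\label{eq:param}
t=\frac k{k_0},\qquad\tau=t^{-1/q},\qquad\mu=t^{-\gamma/p},\qquad\theta=\frac1{k_0\mu^r},\qquad\text{where }\gamma=\min\left\{\frac\nu{p-1},\frac{p-1}\nu\right\}.
\end{equation}
Compute an entrywise median of means $\hat g_j$ of independent copies of $g_{\mu,\theta}(a_{j-1})$, and choose
\begin{equation}\label{eq:process}
a_j\in K_j=\{g\in K_{j-1}:\|g-\hat g_j\|_{[k]}\leqslant6\tau\}.
\end{equation}
This is a linear feasibility problem. If it has no solution, the process stops and returns $0$. Otherwise the final output is $a_J$.

To state the cost, put $\kappa=1$ if $p=1$ or $1+\nu\leqslant p\leqslant2$, put $\kappa=1+\nu/2$ if $1<p<1+\nu$, and put $\kappa=3$ if $p>2$.

\begin{lemma}\label{lem:process}
Let $\eta\in(0,1/2)$. With $O(n^\kappa\ln n\,\ln(n/\eta))$ samples per stage, the process \eqref{eq:process} returns, with probability at least $1-\eta$, a vector $a_J$ with $\|a_J-\nabla f(0)\|_q\leqslant17\,\Gamma(1+\ln n)^{1/q}$.
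\end{lemma}

\begin{proof}
\emph{Parameters.} By \eqref{eq:balance}, $1\leqslant t\leqslant R^r$. Hence $\mu\leqslant1$ and $\theta k=t\mu^{-r}\geqslant1$. Also $\theta\leqslant R^{\gamma r^2/p-q\nu}$. If $r=p$, then $\gamma r^2/p=q\nu$. If $r=1+\nu$, then $r\leqslant q\nu$ and $\gamma r^2/p=r^2/(q\nu)\leqslant q\nu$. In both cases $\theta\leqslant1$.

\emph{Bias.} The first term in Lemma~\ref{lem:bias} equals $\mu^{r-1}t^{(1+\nu)/r-1}$, which is $\tau$ for both values of $r$. Since $n\theta\mu^r=R^r$, the second term is $3\Gamma k^{-1/q}=3\tau$. Since $\gamma\leqslant1$ and $0\leqslant2-r\leqslant2-p$,
\begin{equation}\label{eq:signal}
\mu^2\theta k=t^{1-\gamma(2-r)/p}\geqslant t^{2/q}=\tau^{-2},
\end{equation}
so the third term is at most $\tau$. Thus $\|\bar g_{\mu,\theta}-\nabla f(0)\|_{[k]}\leqslant5\tau$.

\emph{Error after a stage.} Suppose that $\nabla f(0)\in K_j$ and put $e=\nabla f(0)-a_j$. Then
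\begin{equation}\label{eq:weak}
\|e\|_\infty\leqslant4,\qquad e_i^*\leqslant17\,\Gamma i^{-1/q}\quad\text{for }i\leqslant\min\{2k_j,n\}.
\end{equation}
The first bound comes from $K_0$, and it implies the second for $i\leqslant2k_0$. For larger $i$, choose $1\leqslant l\leqslant j$ with $k_l\leqslant i\leqslant2k_l$. Then $e_i^*\leqslant\|e\|_{[k_l]}\leqslant12\,\Gamma k_l^{-1/q}\leqslant12\sqrt2\,\Gamma i^{-1/q}$.

\emph{Variance.} Suppose that $\nabla f(0)\in K_{j-1}$, and apply \eqref{eq:var2} at stage $j$. By \eqref{eq:signal} and \eqref{eq:weak}, its first term is at most $17n\tau^2$. The bound \eqref{eq:weak} for $a_{j-1}$ covers all $i\leqslant k$, and $i^{-2/q}\leqslant k^{1-2/q}/i$ for these $i$. Therefore
\[
\|e\|_2^2\leqslant C\Gamma^2\Big(\sum_{i\leqslant k}i^{-2/q}+nk^{-2/q}\Big)\leqslant Cn\tau^2\ln n.
\]
If $r=p$, the exponent of $n\theta$ in the last term of \eqref{eq:var2} is nonpositive. Replacing $n\theta$ by $k\theta$ bounds this term by $n\tau^2$. If $r=1+\nu$, then $\mu^\nu=\tau$ and $n\theta=(R/\mu)^r=k^{r/(q\nu)}\leqslant n^{r/(q\nu)}$. The numbers $r/p-1$ and $r/q$ have sum $\nu$, so their product is at most $\nu^2/4$. The last term is then at most $n^{1+\nu/2}\tau^2$. In both cases $V_i\leqslant Cn^\kappa\tau^2\ln n$.

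\emph{Conclusion.} By Lemma~\ref{lem:mom}, the stated number of samples gives $\|\hat g_j-\bar g_{\mu,\theta}\|_\infty\leqslant\tau$ with conditional probability at least $1-\eta/J$. In that event $\nabla f(0)\in K_j$. Hence $\nabla f(0)\in K_J$ with probability at least $1-\eta$. It remains to sum the $q$th powers in \eqref{eq:weak} for $j=J$.
\end{proof}

The next lemma gives the lower bound for both tasks. It says that a method cannot learn the gradient at any point of the initial sublevel set, even a point of its own choice.

\begin{lemma}\label{lem:lower}
Let $p\in[1,\infty]$, $Q\geqslant2$ and $\eps\leqslant c\,\Gamma\eps_0/\sqrt{\ln Q}$. Consider a method that makes at most $Q$ calls and returns a pair $(\hat x,\hat g)$. There is an instance with $f(0)-\inf f\leqslant2n^\alpha\delta$ on which
\[
\Prob\{\|\hat g-\nabla f(\hat x)\|_q\leqslant\eps\ \text{ and }\ f(\hat x)\leqslant f(0)\}<2/3.
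\]
If $\hat g$ is always $0$, and $p=1$ or $p\geqslant1+\nu$, this holds without the condition $f(\hat x)\leqslant f(0)$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil\ln(Q+1)\rceil+11\leqslant C\ln Q$. In each case we build a finite random family of instances with convenient values of $L_\nu$ and $\delta$, and bound the average probability of success. The claim then follows by scaling.

\emph{Case 1: $p\leqslant2$ and $\Gamma\geqslant20\sqrt\ell$.} Here $p>1$. Take $v$ and $w_v$ from Lemma~\ref{lem:hide}. The variable $\|v\|_q^q$ is binomial with mean $k_0\geqslant400$. By Chebyshev's inequality, the event $\mathcal V=\{\Gamma/2\leqslant\|v\|_q\leqslant2\Gamma\}$ has probability at least $0.99$. On $\mathcal V$ we have $\|\nabla w_v\|_q\leqslant3\Gamma=3R^\nu$, so Lemma~\ref{lem:cut} applies with $\rho=R$ and $A=R^{1+\nu}=n^\alpha$. Define
\[
f_v=W+T_Rw_v,\qquad\tilde f_v(x)=\begin{cases}W(x),&|T_Rw_v(x)|\leqslant5\ell,\\ f_v(x),&\text{otherwise.}\end{cases}
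\]
This is an instance with $L_\nu=C\ell^{(1-\nu)/2}$ and $\delta=5\ell$, so $\eps_0\leqslant C\sqrt\ell$. Also $f_v(0)-\inf f_v\leqslant2A$. It therefore suffices to rule out the accuracy $\eps=\Gamma/4$.

Run the method with the answers $W$. The queries and the output $(\hat x,\hat g)$ of this reference run are independent of $v$. Call a point $x$ \emph{quiet} if $\|x\|_r>2R$ or $|w_v(x)|\leqslant5\ell$. By Lemma~\ref{lem:hide}, the queries and $\hat x$ are all quiet except with probability at most $(Q+1)\exp(8-\ell)\leqslant\exp(-3)$. If they are quiet and $\mathcal V$ holds, then by induction on the calls, the run on $\tilde f_v$ with the same internal randomness coincides with the reference run.

Suppose that such a run succeeds. The last statement of Lemma~\ref{lem:cut} gives $\|\hat x\|_r<R$, for either form of the success event. Hence
\[
\nabla f_v(\hat x)=\nabla W(\hat x)+\cos(w_v(\hat x)/A)\,\nabla w_v(\hat x).
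\]
Since $A\geqslant\Gamma^2\geqslant400\ell$, we have $|w_v(\hat x)|/A\leqslant1/80$. So the last term is within $3\Gamma/80+\sqrt{2\ell}\leqslant\Gamma/8$ of $v$ in $\ell_q$. Success thus implies
\[
\|v-y\|_q\leqslant3\Gamma/8,\qquad\text{where }y=\hat g-\nabla W(\hat x).
\]
The vector $y$ comes from the reference run and is independent of $v$. On $\mathcal V$, the vectors $v$ and $-v$ are equally likely and at least $\Gamma$ apart, so at most one of them is this close to $y$. Given $\mathcal V$, the probability of success is therefore at most $1/2+\exp(-3)/0.99<2/3$.

\emph{Case 2: $p>2$.} Now $\Gamma R=\sqrt n$. Let $\mu=Rn^{-1/p}$, let the $\omega_i$ be independent and uniform on $\{0,\pi/2,\pi,3\pi/2\}$, and put
\[
f_\omega(x)=n^{-1/2}\sum_i\sin(x_i/\mu+\omega_i),\qquad\text{so that}\quad\partial_if_\omega(x)=\Gamma n^{-1/q}\cos(x_i/\mu+\omega_i).
\]
Since $n^{-1/q}\|\cdot\|_q\leqslant n^{-1/p}\|\cdot\|_p$,
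\[
\|\nabla f_\omega(x)-\nabla f_\omega(y)\|_q\leqslant\Gamma\min\{2,\|x-y\|_p/R\}\leqslant2\|x-y\|_p^\nu.
\]
Also $f_\omega(0)-\inf f_\omega\leqslant2\sqrt n$. Let the oracle return $0$ where $|f_\omega|\leqslant\delta=\sqrt{2\ell}$, and the exact value elsewhere. Again $\eps_0\leqslant C\sqrt\ell$. By Hoeffding's inequality, the run differs from the run with zero answers with probability at most $2Q\exp(-\ell)<0.01$.

Fix the output $(\hat x,\hat g)$ of the run with zero answers. Adding a common multiple of $\pi/2$ to all phases gives four equally likely functions. Their gradients at $\hat x$ have the form $\pm y,\pm y'$. Since $\|\cdot\|_q\geqslant n^{1/q-1}\|\cdot\|_1$ and $|\cos|+|\sin|\geqslant1$, we have $\|y\|_q+\|y'\|_q\geqslant\Gamma$. If three of the four gradients are within $\eps$ of $\hat g$, then two of these three are opposite, which gives $\|\hat g\|_q\leqslant\eps$ and then $\|y\|_q,\|y'\|_q\leqslant2\eps$. So for $\eps<\Gamma/4$ the probability of success is at most $0.51$.

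\emph{Case 3: $p\leqslant2$ and $\Gamma<20\sqrt\ell$.} It suffices to rule out $\eps\leqslant c\eps_0$. Take $f=\sin(x_1+\omega_1)$ and $\tilde f=0$, with $L_\nu=2$ and $\delta=1$. The argument with four phases shows that for $\eps<1/4$ the probability of success is at most $1/2$.

Cases 2 and 3 did not use the condition $f(\hat x)\leqslant f(0)$.
\end{proof}

\subsection{Accuracy in the sense of \texorpdfstring{$\|g-\nabla f(x)\|_q$}{the gradient error}}

\begin{theorem}\label{th:grad}
Let Assumptions~\ref{as:noise} and~\ref{as:holder} hold with $p\in[1,\infty]$.
\begin{enumerate}
\item[(a)] For every $x$ and $\eta\in(0,1/2)$, a method with $O(n^\kappa\ln^2n\,\ln(n/\eta))$ calls returns a vector $g$ such that, with probability at least $1-\eta$,
\[
\|g-\nabla f(x)\|_q\leqslant C\sqrt{\ln n}\;L_\nu^{\frac1{1+\nu}}(n^\alpha\delta)^{\frac\nu{1+\nu}}.
\]
\item[(b)] For $Q\geqslant2$, no method with at most $Q$ calls achieves, with probability at least $2/3$ on every instance,
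\[
\|g-\nabla f(x)\|_q\leqslant\frac c{\sqrt{\ln Q}}\;L_\nu^{\frac1{1+\nu}}(n^\alpha\delta)^{\frac\nu{1+\nu}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $x=0$. Part (b) is Lemma~\ref{lem:lower} with $\hat x=0$. For (a), let $L_\nu=\delta=1$. If $p=1$, return the vector $a_0$ of coordinate differences. If $1<p\leqslant2$, apply Lemma~\ref{lem:process}, noting that $1/q\leqslant1/2$ and $J=O(\ln n)$.

If $p>2$, use $g_{\mu,1}(a_0)$ with $\mu=Rn^{-1/p}$. Gaussian integration by parts gives
\[
\bar g_{\mu,1}-\nabla f(0)=\Exp[\nabla f(\mu z)-\nabla f(0)]+\mu^{-1}\Exp[(\tilde f-f)(\mu z)\,z].
\]
We have $\|\nabla f(\mu z)-\nabla f(0)\|_q\leqslant\Gamma\|z\|_\infty^\nu$, so the first term has $\ell_q$ norm at most $C\Gamma\sqrt{\ln n}$. The second has Euclidean norm at most $1/\mu$, as one sees by pairing it with a unit vector. Its $\ell_q$ norm is thus at most $n^{1/q-1/2}/\mu=\Gamma$. Further, $\mu^{-2}\leqslant n$, $\Gamma^2\leqslant\sqrt n$ and $\|\nabla f(\mu z)-a_0\|_2\leqslant2\sqrt n+\Gamma\|z\|_\infty^\nu$, so \eqref{eq:var1} gives $V_i\leqslant Cn$. By Lemma~\ref{lem:mom}, $O(n^3\ln(n/\eta))$ samples determine every entry of $\bar g_{\mu,1}$ within $1/n$. This adds at most $1\leqslant\Gamma$ to the error.
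\end{proof}

We now compare this with the two classical approximations. For $\xi\sim\mathcal N(0,\Sigma)$ write $\nabla\tilde f_\Sigma(0)=\Exp[\tilde f(\xi)\Sigma^{-1}\xi]$. With $\Sigma=\mu^2B^{-1}$ this is the smoothed gradient of \cite{SDG}, computed without sampling error.

\begin{proposition}\label{prop}
Let $1\leqslant p\leqslant2$. For every $\Sigma\succ0$ there is an instance with
\[
\|\nabla\tilde f_\Sigma(0)-\nabla f(0)\|_q\geqslant c\,\eps_0\,n^{\frac\nu{r(1+\nu)}}.
\]
For every step $h>0$ there is an instance on which central coordinate differences have $\ell_q$ error at least $c\,\eps_0n^{1/q}$.
\end{proposition}

\begin{proof}
Let $L_\nu=\delta=1$, let $\rho^{1+\nu}=n^{1/r}$, and let $M$ be a large absolute constant. Suppose that $\sqrt{\Sigma_{ii}}\leqslant M\rho^{-\nu}$ for some $i$. Take $f=0$ and $\tilde f(x)=\operatorname{sign}x_i$. The $i$th entry of $\nabla\tilde f_\Sigma(0)$ is then $\sqrt{2/(\pi\Sigma_{ii})}\geqslant c\rho^\nu/M$.

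Otherwise take $w(x)=\rho^\nu x_1$ and $f=\tilde f=c\,T_\rho w$, which is an instance by Lemma~\ref{lem:cut}. If $\|\xi\|_r\leqslant2\rho$, at least half of the coordinates satisfy $|\xi_i|\leqslant2\rho(2/n)^{1/r}\leqslant4\rho^{-\nu}$. Each coordinate does so with probability at most $4/M$, so Markov's inequality gives $\Prob\{\|\xi\|_r\leqslant2\rho\}\leqslant8/M$. For large $M$ it follows that $\|\Exp\nabla T_\rho w(\xi)\|_q\leqslant\rho^\nu/2$, whereas $\|\nabla T_\rho w(0)\|_q=\rho^\nu$.

For coordinate differences, $f=0$ with noise $\pm1$ gives the error $n^{1/q}/h$. Next, center a smooth radial bump of height $ch^{1+\nu}$ and Euclidean radius $h/2$ at each of the $n$ query points on the positive half-axes. The supports are disjoint and avoid the origin and the other query points. In the Euclidean norm, the gradient of the sum is bounded by $h^\nu/2$ and is $h^{\nu-1}$-Lipschitz if $c$ is small. So the sum has H\"older constant $1$ in $\ell_2$, hence in $\ell_p$, and it gives the error $cn^{1/q}h^\nu/2$. Finally, $\max\{1/h,h^\nu\}\geqslant1$.
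\end{proof}

For $1<p<2$ we have $r<q<\infty$. Both exponents in Proposition~\ref{prop} then strictly exceed the exponent $\nu/(q\nu+r)$ in Theorem~\ref{th:grad}.

\subsection{Accuracy in the sense of \texorpdfstring{$\|\nabla f(x)\|_q$}{the gradient norm}}

We start from the origin and look for a point $\hat x$ with
\begin{equation}\label{eq:goal}
\|\nabla f(\hat x)\|_q\leqslant\eps,\qquad f(\hat x)\leqslant f(0).
\end{equation}

\begin{theorem}\label{th:stat}
Let Assumptions~\ref{as:noise} and~\ref{as:holder} hold with $p\in[1,\infty]$, and let $f(0)-\inf f\leqslant\Delta$.
\begin{enumerate}
\item[(a)] Let $\eta\in(0,1/2)$. If
\[
\delta\leqslant\frac1{L_\nu^{1/\nu}n^\alpha}\left(\frac{c\,\eps}{\sqrt{\ln n}}\right)^{1+1/\nu},
\]
then a point satisfying \eqref{eq:goal} can be found with probability at least $1-\eta$ in at most
\[
N=1+\frac{1+\nu}\nu\,\Delta L_\nu^{1/\nu}\left(\frac2\eps\right)^{1+1/\nu}
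\]
steps, each with $O(n^\kappa\ln^2n\,\ln(nN/\eta))$ calls.
\item[(b)] If $Q\geqslant2$, $\Delta\geqslant2n^\alpha\delta$ and
\[
\delta\geqslant\frac1{L_\nu^{1/\nu}n^\alpha}\left(C\eps\sqrt{\ln Q}\right)^{1+1/\nu},
\]
then no method with at most $Q$ calls achieves \eqref{eq:goal} with probability at least $2/3$ on every instance. For $p=1$ and for $p\geqslant1+\nu$, the same is true of the condition $\|\nabla f(\hat x)\|_q\leqslant\eps$ alone.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Lemma~\ref{lem:lower} with $\hat g=0$. For (a), apply Theorem~\ref{th:grad}(a) at the current point $x$ with failure probability $\eta/N$, and do so at most $N$ times. Under the condition on $\delta$, all the computed vectors satisfy $\|g-\nabla f(x)\|_q\leqslant\eps/4$ with probability at least $1-\eta$.

If $\|g\|_q\leqslant3\eps/4$, return $x$. Then $\|\nabla f(x)\|_q\leqslant\eps$. Otherwise choose $d$ with $\|d\|_p=1$ and $\la g,d\ra=\|g\|_q$, and move to $x-hd$ with $h=(\eps/(2L_\nu))^{1/\nu}$. Since $\la\nabla f(x),d\ra\geqslant\eps/2$, inequality \eqref{eq:taylor} gives
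\[
f(x)-f(x-hd)\geqslant\frac{h\eps}2-\frac{L_\nu h^{1+\nu}}{1+\nu}=\frac\nu{1+\nu}\cdot\frac{h\eps}2.
\]
Thus the value decreases at every move, and there are at most $N-1$ moves.
\end{proof}

In particular, improving the accuracy $\Gamma\eps_0$ by a large factor $\lambda$ requires at least $\exp(c\lambda^2)$ calls.

\section{Conclusion}

We have found, up to logarithmic factors, the maximal noise level for H\"older-gradient functions in every $\ell_p$ norm. Table~\ref{tab} summarizes the results. For $1+\nu\leqslant p\leqslant2$ the denominator of $\alpha$ equals $(1+\nu)+(p-1)+\nu/(p-1)$. Hence, for $\nu<1$, the exponent rises from $0$ at $p=1$ to $1/2$ at $p=1+\nu$, reaches its maximum $(1+\nu)/(1+\sqrt\nu)^2$ at $p=1+\sqrt\nu$, and returns to $1/2$ at $p=2$. For Lipschitz gradients the middle range shrinks to a point, and $\alpha=2/(q+2)$ for all $p\leqslant2$.

\begin{table}[ht]
\centering
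\caption{Exponent of $1/n$ in the admissible noise level (smaller is better). The columns for the two classical schemes refer to gradient approximation.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccccc}
\toprule
Range of $p$&Optimal $\alpha$&Gaussian smoothing&Coordinate differences&Our calls per step\\
\midrule
$p=1$&$0$&$\geqslant\frac1{1+\nu}$&$0$&$2n$\\
$1<p<1+\nu$&$\frac{1+\nu}{q\nu+1+\nu}$&$\geqslant\frac1{1+\nu}$&$\geqslant\frac{1+\nu}{q\nu}$&$\tilde O(n^{1+\nu/2})$\\
$1+\nu\leqslant p\leqslant2$&$\frac{1+\nu}{q\nu+p}$&$\geqslant\frac1p$&$\geqslant\frac{1+\nu}{q\nu}$&$\tilde O(n)$\\
$p>2$&$\frac12$&$\frac12$&---&$\tilde O(n^3)$\\
\bottomrule
\end{tabular}
\end{table}

Two questions remain. For $1<p<1+\nu$, our lower bound for stationarity uses the condition $f(\hat x)\leqslant f(0)$, and we do not know whether a method that may end above its starting value can tolerate more noise. Also, we have not tried to minimize the number of calls, and it would be useful to know whether $\tilde O(n)$ calls per step suffice for every $p$.

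\appendix
\section{Appendix}
\subsection{Proofs of Lemmas 1--4}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Gaussian integration by parts, with $b$ fixed, gives
\[
\bar g_{\mu,\theta}=G+\frac{\Exp[(\tilde f-f)(\mu u)\,u]}{\mu\theta},\qquad G=\frac1\theta\Exp[b\circ\nabla f(\mu u)].
\]
Let $s$ have entries $\pm1$ on a set $I$ of size $k$ and zeros elsewhere. Since $\Exp|\la s,u\ra|\leqslant\sqrt{\theta k}$, the noise contributes at most $1/(\mu\sqrt{\theta k})$ to $\la s,\bar g_{\mu,\theta}\ra/k$. It remains to bound $\la s,G-\nabla f(0)\ra/k$. We use that $\Exp|z_i|^\lambda\leqslant1$ for $0<\lambda\leqslant2$.

\emph{Case $r=p$.} Put $u'=u-u_I$. This vector is independent of $b_I$, so
\[
\la s,G-\nabla f(0)\ra=\frac1\theta\Exp\la s\circ b,\nabla f(\mu u)-\nabla f(\mu u')\ra+\la s,\Exp\nabla f(\mu u')-\nabla f(0)\ra.
\]
Let $m=\sum_{i\in I}b_i$. Then $\|s\circ b\|_p=m^{1/p}$, and Jensen's inequality gives $\Exp[\|u_I\|_p^\nu\mid b]\leqslant m^{\nu/p}$. Since $(1+\nu)/p\leqslant1$, the first term is at most
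\[
\theta^{-1}\mu^\nu\,\Exp m^{(1+\nu)/p}\leqslant\theta^{-1}\mu^\nu(\theta k)^{(1+\nu)/p}.
\]
The second term is at most $k^{1/p}\mu^\nu\,\Exp\|u'\|_p^\nu\leqslant k^{1/p}(n\theta\mu^p)^{\nu/p}$. Division by $k$ gives the claim.

\emph{Case $r=1+\nu$.} We have $G_i=\Exp[\partial_if(\mu u)\mid b_i=1]$. Switching $b_i$ changes $\partial_if(\mu u)$ by at most $|\mu z_i|^\nu$, so
\[
\|G-\Exp\nabla f(\mu u)\|_\infty\leqslant\mu^\nu.
\]
This is the first term of the claim. Next put $D(y)=\Exp f(y+\mu u)-f(y)$ and $h=(n\theta\mu^r)^{1/r}$. Add the coordinates of $\mu u$ to $y$ one at a time, applying \eqref{eq:taylor} each time. The linear terms have mean zero, so $|D(y)|\leqslant\sum_i\Exp|\mu u_i|^r\leqslant h^{1+\nu}$ for all $y$. The function $D$ has H\"older constant $2$. Hence, for $\|d\|_p=1$,
\[
|\la\nabla D(0),d\ra|\leqslant\frac{|D(hd)-D(-hd)|}{2h}+2h^\nu\leqslant3h^\nu.
\]
Since $\nabla D(0)=\Exp\nabla f(\mu u)-\nabla f(0)$ and $\|s\|_p/k=k^{-1/q}$, this gives the second term.
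\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix $b$ and put $Y(z)=(f(\mu u)-f(-\mu u))/(2\mu)-\la a,u\ra$. This function is odd, so Lemma~\ref{lem:poincare} gives $\Exp Y^2\leqslant\Exp\|\nabla Y\|_2^2$. Integration by parts gives
\[
\Exp Y^2z_i^2=\Exp Y^2+2\Exp[z_iY\partial_iY]\leqslant\Exp Y^2+\tfrac12\Exp Y^2z_i^2+2\Exp(\partial_iY)^2.
\]
Thus $\Exp Y^2z_i^2\leqslant6\Exp\|\nabla Y\|_2^2$. The vector $\nabla Y$ is the average of the two vectors $b\circ(\nabla f(\pm\mu u)-a)$, which have the same distribution. So $\Exp\|\nabla Y\|_2^2\leqslant\Exp\|b\circ(\nabla f(\mu u)-a)\|_2^2$.

The noise changes the difference quotient by at most $1/\mu$. Averaging over $b$ as well, we get $V_i\leqslant\theta^{-1}\Exp[(|Y|+1/\mu)^2z_i^2\mid b_i=1]$, and \eqref{eq:var1} follows.

Now let $p\leqslant2$ and $m=\sum_lb_l$. By H\"older's inequality,
\[
\|b\circ(\nabla f(\mu u)-a)\|_2\leqslant\|b\circ e\|_2+m^{1/p-1/2}\mu^\nu\|u\|_p^\nu.
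\]
From $\|u\|_p\leqslant m^{1/p-1/2}\|u\|_2$ we get $\Exp[\|u\|_p^{2\nu}\mid b]\leqslant m^{2\nu/p}$. Given $b_i=1$, the mean of $\|b\circ e\|_2^2$ is at most $\|e\|_\infty^2+\theta\|e\|_2^2$. Under the same condition $m-1$ is binomial with mean at most $n\theta$, so $\Exp m^3\leqslant C(n\theta)^3$ because $n\theta\geqslant1$. By Jensen's inequality, $\Exp m^\lambda\leqslant C(n\theta)^\lambda$ for $\lambda=2(1+\nu)/p-1\in[0,3]$. Substituting these bounds into \eqref{eq:var1} gives \eqref{eq:var2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $r'=r/(r-1)$ and $\Phi(x)_i=|x_i|^{r-1}\operatorname{sign}x_i$. With $\bar x=x/\|x\|_r$,
\[
\nabla W(x)=10(1+\nu)\|x\|_r^\nu\,\Phi(\bar x),\qquad\|\Phi(\bar x)\|_{r'}=1,\qquad\nabla W(0)=0.
\]
The scalar inequality $|\Phi(x)_i-\Phi(y)_i|\leqslant2|x_i-y_i|^{r-1}$ and $r-1\geqslant\nu$ give
\[
\|\Phi(\bar x)-\Phi(\bar y)\|_{r'}\leqslant2\min\{1,\|\bar x-\bar y\|_r^{r-1}\}\leqslant2\|\bar x-\bar y\|_r^\nu.
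\]
Also $\|\bar x-\bar y\|_r\leqslant2\|x-y\|_r/\|x\|_r$ and $|\|x\|_r^\nu-\|y\|_r^\nu|\leqslant\|x-y\|_r^\nu$. Therefore $\|\nabla W(x)-\nabla W(y)\|_{r'}\leqslant100\|x-y\|_r^\nu$. Since $p\leqslant r$ and $q\geqslant r'$, the function $W$ has H\"older constant $100$.

Write $\nabla T_\rho w=P_1\nabla w+P_2\nabla W$, where
\[
P_1=\cos(w/A)\,\zeta(W/A),\qquad P_2=\sin(w/A)\,\zeta'(W/A),\qquad|P_1|\leqslant1,\quad|P_2|\leqslant1/2.
\]
On the convex set $\mathcal B=\{\|x\|_r\leqslant2\rho\}$, both $\nabla w$ and $\nabla W$ have $\ell_q$ norm at most $40\rho^\nu$. So $\|\nabla T_\rho w\|_q\leqslant C\rho^\nu$ there, and for $x,y\in\mathcal B$,
\[
|P_l(x)-P_l(y)|\leqslant C\min\{1,\|x-y\|_p/\rho\}\leqslant C\rho^{-\nu}\|x-y\|_p^\nu,\qquad l=1,2.
\]
This gives the H\"older constant $C+H$ on $\mathcal B$. The gradient of $T_\rho w$ vanishes on the boundary of $\mathcal B$ and outside it. For $x\in\mathcal B$ and $y\notin\mathcal B$, replace $y$ by the point where the segment $[x,y]$ leaves $\mathcal B$.

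Finally, let $\|x\|_r\geqslant\rho$. Then $f(x)\geqslant10A-A>A\geqslant f(0)$. If $r=p$, then $r'=q$ and
\[
\|\nabla f(x)\|_q\geqslant\tfrac12\|\nabla W(x)\|_q-\|\nabla w(x)\|_q\geqslant5\rho^\nu-3\rho^\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $I$ be the support of $v$, and let $\mathcal S$ be the set of vectors with at most $\ell$ nonzero entries. For $y,y'\in\mathcal S$ we have $|\la v,y-y'\ra|\leqslant\sqrt{2\ell}\,\|y-y'\|_2$. Hence the McShane extension
\[
\varphi(x)=\inf_{y\in\mathcal S}\left\{\la v,y\ra+\sqrt{2\ell}\,\|x_I-y\|_2\right\}
\]
is finite, satisfies $|\varphi(x)-\varphi(x')|\leqslant\sqrt{2\ell}\,\|(x-x')_I\|_2$, and equals $\la v,x\ra$ whenever $x_I\in\mathcal S$. Let $\psi$ be its regularization from Lemma~\ref{lem:LL}, and put $w_v(x)=\la v,x\ra-\psi(x)$. Since $q\geqslant2\geqslant p$, we have $\|\nabla\psi\|_q\leqslant\sqrt{2\ell}$ and
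\[
\|\nabla\psi(x)-\nabla\psi(y)\|_q\leqslant\min\{\|x-y\|_2,\sqrt{8\ell}\}\leqslant(8\ell)^{(1-\nu)/2}\|x-y\|_p^\nu.
\]

Fix $x$ with $\|x\|_r\leqslant2R$. Write $x=x'+x''$, where $x'$ keeps the entries with $|x_i|>1$. Since $r\leqslant2$, the balance \eqref{eq:balance} gives
\[
\frac{k_0}n\sum_i\min\{x_i^2,1\}\leqslant\frac{k_0}n\|x\|_r^r\leqslant4.
\]
Let $S=\sum_{i\in I}\min\{x_i^2,1\}$. For $0\leqslant t\leqslant1$ we have $\exp t\leqslant1+7t/4$ and $\cosh t\leqslant1+t^2$. By independence,
\[
\Exp\exp S\leqslant\exp7,\qquad\Exp\exp(\pm\la v,x''\ra)\leqslant\exp4.
\]
By Markov's inequality, $S\leqslant\ell$ and $|\la v,x''\ra|\leqslant\ell$ except with probability at most $\exp(8-\ell)$. In that event $x'_I\in\mathcal S$ and $\|x''_I\|_2\leqslant\sqrt\ell$, so
\[
|w_v(x)|\leqslant|\la v,x''\ra|+|\varphi(x')-\varphi(x)|+|\varphi(x)-\psi(x)|\leqslant\ell+\sqrt2\,\ell+2\ell\leqslant5\ell.\qedhere
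\]
\end{proof}

\subsection{External results}

\begin{lemma}[Gaussian Poincar\'e inequality, see \cite{BLM}]\label{lem:poincare}
If $Y:\R^n\to\R$ is continuously differentiable and $z\sim\mathcal N(0,I_n)$, then $\operatorname{Var}Y(z)\leqslant\Exp\|\nabla Y(z)\|_2^2$.
\end{lemma}

\begin{lemma}[Median of means, going back to \cite{NY}]\label{lem:mom}
Let a real random variable have variance at most $V>0$. Take $\lceil8\ln(1/\eta)\rceil$ independent groups of $\lceil4V/\tau^2\rceil$ independent copies. With probability at least $1-\eta$, the median of the group averages is within $\tau$ of the mean.
\end{lemma}

\begin{lemma}[Lasry--Lions regularization \cite{LL}]\label{lem:LL}
Let $\varphi:\R^n\to\R$ be $M$-Lipschitz in the Euclidean norm, and put
\[
\varphi_1(y)=\inf_z\{\varphi(z)+\tfrac14\|z-y\|_2^2\},\qquad\psi(x)=\sup_y\{\varphi_1(y)-\tfrac12\|y-x\|_2^2\}.
\]
Then $|\psi-\varphi|\leqslant M^2$ and, in the Euclidean norm, $\psi$ is $M$-Lipschitz with a $1$-Lipschitz gradient.
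\end{lemma}

Since \cite{LL} treats bounded functions, we recall the argument. Both operations preserve the Lipschitz constant, and $\varphi-M^2\leqslant\varphi_1\leqslant\varphi$ and $\varphi_1\leqslant\psi\leqslant\varphi_1+M^2/2$. The function $\psi+\frac12\|\cdot\|_2^2$ is a supremum of affine functions, so it is convex. The function
\[
\psi(x)-\tfrac12\|x\|_2^2=\sup_y\left\{\varphi_1(y)-\tfrac14\|y\|_2^2-\tfrac14\|y-2x\|_2^2\right\}
\]
is concave, because the expression in braces is jointly concave in $(x,y)$. Together, these two properties say that $\nabla\psi$ exists and is $1$-Lipschitz.

\end{document}
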